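# EXPONENTIALLY MANY ROUNDS OF COVERING CUTS FROM CONDITIONAL BOUNDS FOR GENERALIZED SET COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pato & Paixão (1989) extended Balas's cuts from conditional bounds to the generalized set covering problem, GSCP, and proposed looking for versions with weaker hypotheses. We prove limits that apply to every version whose cuts keep 0/1 coefficients and are justified by linear programming on the terms of a disjunction. With $n$ binary variables, $n+1$ rounds of such cuts always prove optimality. With upper bounds equal to 2, unit costs and bounded right-hand sides, we construct instances where the cuts do prove optimality, but $2^{\Omega(n)}$ rounds are needed even to raise the linear bound. This is best possible up to the constant in the exponent. We also show that deciding whether the cuts can prove optimality at all is EXPTIME-complete. On all our instances, a constant number of cuts suffices once the coefficient 2 is allowed.

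**Key Words:** cutting planes, conditional bounds, generalized set covering problem, rank, EXPTIME-completeness

## 1. Introduction

The generalized set covering problem is the integer program

$$
\begin{array}{lll}
\text{(GSCP)}\quad \min & cx & \\
\qquad\qquad \text{s. to} & x(N_i)\ge b_i & (i\in M) \qquad (1)\\
& 0\le x_j\le h_j \text{ and integer} & (j\in N) \qquad (2)
\end{array}
$$

where $N_i\subseteq N$, the data $c_j,b_i,h_j$ are positive integers, and $x(W)$ stands for $\sum_{j\in W}x_j$. We put $n=|N|$. A solution of (1)-(2) is a *cover*, and an inequality $x(W)\ge d$ with $d$ integer is a *covering inequality*.

Balas (1980) and Balas & Ho (1980) introduced cuts from conditional bounds for set covering. One finds additional constraints that would lift the linear bound to the value of a known cover. A better cover violates one of them, and this disjunction yields a new covering inequality. The enlarged problem has the same form, so the step can be repeated. Hall & Hochbaum (1985) treated binary variables with general right-hand sides, and Pato & Paixão (1989) treated the GSCP.

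Pato & Paixão obtained a weak and a strong inequality. The strong one needs a restrictive hypothesis, and their procedure failed to produce it on all of their 34 test problems. They suggested relaxing that hypothesis as a step towards an efficient algorithm.

We study how far a pure cutting plane method can go in this direction. We allow arbitrary integer additional constraints, full use of the linear relaxation, and rounding. We also allow any number of cuts in each round. The cuts must, however, remain covering inequalities. For binary variables, $n+1$ rounds then suffice. For $h_j=2$, unit costs and right-hand sides bounded by an absolute constant, we prove the following.

- Some instances can be solved by the cuts, but only in $2^{\Omega(n)}$ rounds. No instance with $h_j=2$ that the cuts can solve needs more than $2^{O(n)}$.
- It is EXPTIME-complete to decide whether the cuts can prove that a given cover is optimal. Thus no polynomial-time criterion describes the instances on which they succeed, even if P = NP.

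The closest results come from proof complexity. Razborov (2017) showed that cutting plane proofs may need exponentially many rounds when each cut has few variables. Berkholz (2012) showed that deciding the existence of a resolution refutation of given width is EXPTIME-complete, and that one more unit of width can shorten a refutation to constant length. De Rezende et al. (2024) and Göös et al. (2024) force large depth by limiting the size of a proof. These works concern binary variables. Here neither the supports nor the number of cuts are limited, and all data are bounded. We know of no earlier result of either kind for cuts from conditional bounds.

Section 2 defines the cuts and gives the upper bounds. Section 3 constructs the instances. Section 4 shows when cuts of Pato & Paixão's form solve them, and section 5 proves the lower bound and the main theorem. An example and some remarks follow in sections 6 and 7.

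A small system shows the idea. With binary variables, a minimal cover is the only cover that minimizes $x(W)$, where $W$ is the set of its zeros. Now take eight variables with $h_j=2$, arranged in the pairs $A_0=\{1,2\}$, $A_1=\{3,4\}$, $B_0=\{5,6\}$, $B_1=\{7,8\}$. Put $A=A_0\cup A_1$ and $B=B_0\cup B_1$, and impose

$$
\begin{gathered}
x_j+x_{j'}\ge1\quad\text{for }(j,j')\in(A_0\times A_1)\cup(B_0\times B_1),\\
x(A)\ge2,\qquad x(B)\ge2,\qquad x(A\cup B)\ge5 .
\end{gathered}\tag{3}
$$

Consider the cover $[2\ 1\ 0\ 0\ 1\ 1\ 0\ 0]$. Minimizing over $W=\{3,4,7,8\}$ fixes its support but not the place of the 2. Minimizing over $W=\{2,\dots,8\}$ fixes the place of the 2 but not the support. No $W$ does both. A covering inequality can therefore record only part of the information in a cover. We use this to make the cuts follow a long computation step by step.

## 2. Covering Cuts

Let $z_u$ be the value of a known cover. Let $P$ be the polytope given by the rows, the bounds and the cuts added so far, and put

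$$P^<=\{x\in P: cx\le z_u-1\}.$$

A covering inequality $x(W)\ge d$ is a *general cut* if there are additional constraints $\pi^kx\ge\delta_k$ $(k=1,\dots,p)$, with integer data of any sign, such that

**(a)** no point of $P^<$ satisfies all of them;

**(b)** for each $k$, no point of $P^<$ satisfies both $\pi^kx\le\delta_k-1$ and $x(W)\le d-1$.

Every integer point of $P^<$ satisfies such a cut. Both inequalities of Pato & Paixão are general cuts. So is a Chvátal-Gomory cut of covering form, by the single constraint $0x\ge1$. So is a split cut of covering form, by the constraints $\pi x\ge\delta$ and $-\pi x\ge1-\delta$. Replacing $x(W)$ by $ax$, with $a\in\{0,1,2\}^N$, defines a *cut with coefficients at most 2*.

A *round* adds any set of cuts derived from the system at the start of that round. The cuts *prove optimality* when $P^<$ becomes empty.

We also need a narrow family of cuts. An *extended row* is a sum of current rows (cuts included) and constraints $x_j\ge0$ whose supports are pairwise disjoint. Take a feasible solution of the dual of the linear relaxation, with value $z_\ell$ and reduced costs $r_j\ge0$. For $k=1,\dots,p$, take an extended row $x(E_k)\ge e_k$, a set $Q_k\subseteq E_k$, a column $j(k)\in Q_k$ and an integer $\delta_k$, such that

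$$\sum_k r_{j(k)}\delta_k\ge z_u-z_\ell,\qquad \sum_{k:\,j\in Q_k}r_{j(k)}\le r_j\quad(j\in N).\tag{4}$$

The resulting *elementary cut* is $x(W)\ge d$, where

$$W=\bigcup_k(E_k\setminus Q_k),\qquad d=\min_k(e_k-\delta_k)+1.\tag{5}$$

This is the weak inequality of Pato & Paixão (1989, Theorem 1) with two changes. Extended rows are allowed, and the data need not be tied to a reference cover.

Every elementary cut is a general cut, with additional constraints $x(Q_k)\ge\delta_k$. Indeed, $cx\ge z_\ell+rx$ holds on $P$, so (4) gives (a). The $k$-th extended row gives (b).

The first part of the next theorem is essentially the finite convergence known for the binary case.

**Theorem 1.** (i) If all $h_j=1$ and $z_u$ is the optimal value, then $n+1$ rounds of general cuts prove optimality.

(ii) For any GSCP, if general cuts can prove optimality, then $2^n(h(N)+1)$ of them suffice. Whether they can is decidable in exponential time.

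**Proof.** (i) In round $s+1$, add $x(N\setminus S)\ge1$ for every $S$ of size $s$. Use the additional constraints $x_j\ge1$ $(j\in S)$ and $-x(N\setminus S)\ge0$. Their only solution in the unit cube is an integer point, so (a) holds. Condition (b) follows for $x_j\ge1$ from the cut for $S\setminus\{j\}$, and it is trivial for the last constraint. The cut for $S=N$ is $0\ge1$.

(ii) Conditions (a) and (b) persist when $P^<$ shrinks or $d$ decreases. Only the values $1\le d\le h(W)+1$ matter, since the last already makes $P$ empty. We may therefore add available cuts of this kind in any order until no new one is left. This takes at most $2^n(h(N)+1)$ steps.

It remains to test whether a given inequality is a cut. Write

$$X=\{x\in P^<:x(W)\le d-1\}=\{x:Gx\ge b'\},$$

with integer data and $|G_{ij}|\le c_{\max}=\max_jc_j$. If $X$ is empty, the answer is yes. Otherwise (b) says that $\delta_k\le\lceil\min_X\pi^kx\rceil$. The answer is then yes exactly when the inequalities

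$$\pi x\ge\lceil\textstyle\min_X\pi x\rceil\qquad(\pi\in\mathbb Z^N),$$

which define the Chvátal closure of $X$, have no common solution.

Only vectors with $\|\pi\|_\infty\le nc_{\max}$ are needed here, by the usual argument [Schrijver (1986), chapter 23]. Write $\pi=\mu G$, where $\mu\ge0$ is an optimal dual solution with at most $n$ nonzero entries. The inequality for $\pi$ follows from $Gx\ge b'$ and the inequality for $(\mu-\lfloor\mu\rfloor)G$. The test thus requires exponentially many linear programs of exponential size. ◊

## 3. Hard Instances

The construction has three layers. A game on words describes a computation. Labels on a set of nodes describe moves of the game. Copies of the system (3) store the labels.

A *game* consists of a finite alphabet $\Sigma$ and two relations $R_0,R_1\subseteq\Sigma^4$. For words of length $m\ge2$, we call $w'$ an *$a$-successor* of $w$ if

$$(w_i,w_{i+1},w'_i,w'_{i+1})\in R_a\qquad(1\le i<m).$$

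Put $S_0=\Sigma^m$. Let $S_{t+1}$ consist of the words that have both a 0-successor and a 1-successor in $S_t$. These sets decrease with $t$. The *lifetime* of $w$ is $\tau(w)=\sup\{t:w\in S_t\}$, which may be infinite.

We always assume that each letter carries a *clock* in $\mathbb Z_{19}$, and that both relations require the clocks of $w'_i,w'_{i+1}$ to exceed those of $w_i,w_{i+1}$ by one. Replacing $\Sigma$ by $\Sigma\times\mathbb Z_{19}$ achieves this without changing lifetimes.

The following lemma is a standard encoding of machines, as in the tiling games of Chlebus (1986).

**Lemma 1.** (i) There is a game that has, for every $m\ge3$, a word of length $m$ with $2^{m-2}\le\tau(w)<\infty$.

(ii) There is a game for which deciding whether $\tau(w)<\infty$ is EXPTIME-hard.

**Proof.** Consider an alternating one-tape machine whose computations all halt. Its head moves in every step and never overwrites or passes the two end markers. Each nonhalting pair of a state $\kappa$ and a symbol $s$ has two moves, possibly equal.

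Let $\Delta_a(\kappa,s)$ contain both moves if $\kappa$ is existential, move number $a$ if $\kappa$ is universal, and no move if $\kappa$ is rejecting. For an accepting state, let it contain a single move that keeps the state and stays on the tape.

A letter is a tape symbol with at most one tag, $\mathrm{in}(\kappa,e)$ or $\mathrm{out}(\kappa,e)$, where $e=\pm1$. The tag says that the head has just entered, or left, this position in direction $e$ and is now in state $\kappa$. The relation $R_a$ expresses three requirements.

- If $w_i$ has symbol $s$ and tag $\mathrm{in}(\kappa,e)$, then $w'_i$ has the symbol and out-tag given by a move in $\Delta_a(\kappa,s)$. Otherwise $w'_i$ has the same symbol as $w_i$ and no out-tag.
- $w'_i$ has tag $\mathrm{out}(\kappa,+1)$ if and only if $w'_{i+1}$ has tag $\mathrm{in}(\kappa,+1)$, and symmetrically for direction $-1$.
- No head enters an end marker from outside the tape.

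The $a$-successors of a word encoding a configuration encode exactly the results of the moves in $\Delta_a$. By induction on the computation tree, the lifetime is infinite exactly when the machine accepts from that configuration.

For (i), use a deterministic machine that runs a binary counter on $m-2$ positions and then rejects. For (ii), use the theorem that EXPTIME equals alternating polynomial space [Chandra, Kozen & Stockmeyer (1981)]. After padding the input and adding a step counter, a machine of the above kind accepts an EXPTIME-complete language. EXPTIME is closed under complement. ◊

Fix a game and a word $w$ of length $m$. Constants below depend only on the game.

For each position $i\in\{1,\dots,m\}$ and each $\epsilon\in\{0,1\}$, create a *group* $(i,\epsilon)$ of nine *nodes*. One node $o_i$ of the group $(i,0)$ is called an *anchor*. A set of nodes is *thin* if it has at most one node in each group.

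A *label* for a node $v$ of the group $(i,\epsilon)$ consists of a letter, a pointer $\rho(v)$ to a node of $(i+1,\epsilon)$, and two pointers $\sigma_0(v),\sigma_1(v)$ to nodes of $(i,1-\epsilon)$. For $i=m$, the pointer $\rho(v)$ is replaced by an unused digit with nine values. Every node thus has $q=9^3|\Sigma|$ possible labels, which we identify with the residues modulo $q$.

Labels are subject to the following *tests*.

**(T1)** For each $i$: the letter of $o_i$ is $w_i$, and $\rho(o_i)=o_{i+1}$ if $i<m$.

**(T2)** For each $a,\epsilon\in\{0,1\}$, each $i<m$, and all nodes $v,v',u,u'$ in the groups $(i,\epsilon)$, $(i+1,\epsilon)$, $(i,1-\epsilon)$, $(i+1,1-\epsilon)$ respectively: if $\rho(v)=v'$, $\sigma_a(v)=u$ and $\sigma_a(v')=u'$, then $\rho(u)=u'$ and the letters of $v,v',u,u'$ form a quadruple in $R_a$.

Each test involves a thin set of one or four nodes.

A *module* is a copy of the eight columns and the rows (3). For $(\alpha,\beta,\gamma)\in\{0,1\}^3$, put 1 on $A_\alpha\cup B_\beta$ and 0 elsewhere. Then raise one entry to 2, in $A_\alpha$ if $\gamma=0$ and in $B_\beta$ if $\gamma=1$. The sixteen vectors so obtained are the *pure points* of the module. They satisfy (3) and have sum 5. We call $\alpha,\beta,\gamma$ the values of the first, second and third *bit*.

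**Lemma 2.** For every set $W$ of columns of a module, there are two pure points that both minimize $x(W)$ among pure points and differ in exactly one bit.

**Proof.** For given bits, the least value of $x(W)$ is

$$|W\cap A_\alpha|+|W\cap B_\beta|+\begin{cases}[A_\alpha\subseteq W]&\text{if }\gamma=0,\\ [B_\beta\subseteq W]&\text{if }\gamma=1,\end{cases}$$

where a bracket is 1 if its statement holds and 0 otherwise. For either $\gamma$, it is optimal to choose $\alpha$ and $\beta$ minimizing the two cardinalities.

If the two brackets are then equal, both values of $\gamma$ are optimal. Otherwise suppose, by symmetry, that $A_\alpha\subseteq W$ and $B_\beta\not\subseteq W$. The choice of $\alpha$ implies $A\subseteq W$. So $(0,\beta,1)$ and $(1,\beta,1)$ are both optimal. ◊

Rows will read bits through *probes*. A probe is a pair $(Q,f)$, and its *slack* is $x(Q)-f$.

- The first bit has four probes $(\{j\},0)$, $j\in A$. Such a probe *reads* the value $\alpha$ if $j\in A_{1-\alpha}$.
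- The second bit has four probes, defined in the same way on $B$.
- The third bit has two probes: $(B,2)$ reads 0 and $(A,2)$ reads 1.

Each inequality $x(Q)\ge f$ is a row of (3) or a nonnegativity constraint. At a pure point, the slack of a probe is 0 if it reads the value of its bit, and at least 1 otherwise.

We can now define the instance $I(w)$. For each unordered pair of nodes in the same group, create $6q$ modules. One node of the pair *owns* their first and second bits, and the other owns their third bits. There are $g=432qm$ modules in all. Add one more column, numbered 0, so that $n=8g+1$. Set $c_j=1$ and $h_j=2$ for every column.

Given values for the bits that a node owns, its label is their sum modulo $q$. A *reading* $T$ of a set of bits selects one probe for each of them, and has the inequality

$$x_0+\sum_{(Q,f)\in T}\bigl(x(Q)-f\bigr)\ \ge\ 1.\tag{6}$$

Its coefficients are at most 2. We call $T$ thin if the owners of its bits form a thin set. In that case the sets $Q$ are disjoint, and (6) is a covering inequality.

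A reading of a set of nodes means a reading of all their bits. The values read give a labelling of these nodes. The rows of $I(w)$ are:

- the rows (3) of every module;
- the inequality (6), for every test and every reading of its nodes whose labelling fails that test.

Each node owns at most $96q$ bits. Hence $I(w)$ has $O(m)$ rows and bounded right-hand sides, and it can be built in polynomial time. If the modules are listed by position, every row is supported on column 0 and a window of consecutive columns of bounded length.

Taking $x_0=1$ and a pure point in every module gives a cover. From now on $z_u=5g+1$ is its value. The module rows give $cx\ge5g+x_0$ on $P$.

**Theorem 2.** The optimal value of $I(w)$ is $5g+1$. This can be proved by a number of cuts with coefficients at most 2 that does not depend on $w$.

**Proof.** Suppose that a labelling of the 36 nodes in positions 1 and 2 passes all tests among them. For a node $v$ in position 1, apply (T2) to $v,\rho(v),\sigma_0(v),\sigma_0(\rho(v))$. It shows that the clock of $\sigma_0(v)$ exceeds that of $v$ by one. Iterating gives 19 different clocks on 18 nodes, which is impossible.

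So every reading of these 36 nodes fails a test. Since slacks are nonnegative, its inequality (6) is valid for $P$.

We now eliminate the bits of these nodes one at a time. Suppose that (6) is valid for $T\cup\{(Q,f)\}$ for every probe $(Q,f)$ of one further bit. Take the additional constraints $x(Q)\ge f+1$, one for each of these probes. Together with (3), they force the sum of that module to be at least 6, which gives (a). If $x(Q)\le f$, the inequality for $T\cup\{(Q,f)\}$ implies the one for $T$, which gives (b). Hence (6) for $T$ is a cut.

After a bounded number of cuts we reach the empty reading. Its inequality is $x_0\ge1$, which makes $P^<$ empty. ◊

## 4. Elementary Cuts

The last proof reads several nodes of a group at once, and this produces the coefficient 2. With thin readings, optimality can instead be proved by following the game.

**Theorem 3.** If $\tau(w)<\infty$, then elementary cuts prove optimality for $I(w)$.

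**Proof.** Call a thin reading *refuted* if its inequality (6) is an extended row after finitely many elementary cuts. Adding cuts never destroys a derivation, so derivations can be concatenated.

A thin reading that contains a refuted one is refuted. To see this, add the constraints $x(Q)\ge f$ of the extra probes.

Next, let $(Q_k,f_k)$, $k=1,\dots,p$, be the probes of a bit that $T$ does not read. Suppose that every $T\cup\{(Q_k,f_k)\}$ is thin and refuted. We claim that $T$ is refuted.

Write the inequality of $T$ as $x(W)\ge d$. The available extended rows are $x(W\cup Q_k)\ge d+f_k$. Put $\delta_k=f_k+1$ and choose any $j(k)\in Q_k$. Give dual value 1 to the row $x(A\cup B)\ge5$ of every other module, and complete the dual solution as follows.

- For a third bit, all remaining dual values are 0. Then $z_\ell=5g-5$ and $\sum_k\delta_k=6$.
- For a first bit, also give value 1 to the row $x(B)\ge2$ of its module. Then $z_\ell=5g-3$ and $\sum_k\delta_k=4$. A second bit is symmetric.

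In each case the sets $Q_k$ are disjoint and their columns have reduced cost 1. So (4) holds, and (5) returns exactly $x(W)\ge d$. This proves the claim.

Call a labelling of a thin set refuted if all readings that give it are refuted. We have obtained three rules for labellings of thin sets.

1. A labelling that fails a test is refuted.
2. An extension of a refuted labelling is refuted.
3. A labelling is refuted if all its extensions to some larger thin set are refuted.

A *chain* is a sequence of labelled nodes $v_1,\dots,v_m$, with $v_i$ in the group $(i,\epsilon)$ for a common $\epsilon$, such that $\rho(v_i)=v_{i+1}$ for $i<m$. Its letters spell a word. We show by induction on $t$ that every chain spelling a word outside $S_t$ is refuted. For $t=0$ there is nothing to prove.

Let the chain spell $w'\notin S_{t+1}$. Choose $a$ such that no $a$-successor of $w'$ lies in $S_t$, and put $u_i=\sigma_a(v_i)$. The nodes $v_i$ and $u_i$ together form a thin set. Any way of labelling the $u_i$ either fails (T2) or makes them a chain that spells an $a$-successor of $w'$. In both cases the labelling of the $2m$ nodes is refuted, by rules 1 and 2 and the induction hypothesis. Rule 3 completes the step.

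Finally, a labelling of the anchors either fails (T1) or is a chain spelling $w$. Since $\tau(w)<\infty$, it is refuted in both cases. By rule 3 the empty labelling is refuted, and we obtain $x_0\ge1$. ◊

## 5. General Cuts

We now show that a round of general cuts advances the game by at most one move. The proof uses extendable partial assignments, as in Atserias & Dalmau (2008). We obtain them from a large model of the tests, in the manner of Riis (2001). Protecting half-integral points from round to round follows Chvátal, Cook & Hartmann (1989) and Buresh-Oppenheim et al. (2006), and storing a label as a sum of bits is a form of the XOR substitution common in proof complexity. The step specific to covering cuts is Lemma 5, which shows that an arbitrary set $W$ forces us to commit to at most one label in each group.

Fix an integer $D$ with $0\le D\le\tau(w)$. For the binary strings $\omega$ of length at most $D$, choose words $w^\omega\in S_{D-|\omega|}$ such that $w^\emptyset=w$ and $w^{\omega a}$ is an $a$-successor of $w^\omega$.

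A *cell* is a triple $(k,\omega,i)$, with $k\ge0$ an integer and $1\le i\le m$. It has depth $|\omega|$, letter $w^\omega_i$ and group $(i,(k+|\omega|)\bmod2)$. Whenever the right-hand sides are cells, put

$$\rho(k,\omega,i)=(k,\omega,i+1),\qquad\sigma_a(k,\omega,i)=(k,\omega a,i).$$

For a labelling of a set $U$ of nodes, let $U^+$ consist of $U$, the nodes to which its labels point, and the anchors. For $0\le t\le D$, the labelling is *$t$-safe* if there is an injective, group-preserving map $\varphi$ from $U^+$ to cells of depth at most $t$ such that

- $\varphi(o_i)=(0,\emptyset,i)$ for all $i$;
- every $v\in U$ has the letter of $\varphi(v)$;
- $\varphi(\theta(v))=\theta(\varphi(v))$ for every $v\in U$ and each of its pointers $\theta\in\{\rho,\sigma_0,\sigma_1\}$.

The empty labelling is 0-safe. Safety is preserved when the labelling is restricted or $t$ is increased.

**Lemma 3.** (i) A $t$-safe labelling of $U$ passes every test whose nodes lie in $U$.

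(ii) If $t<D$ and $V\supseteq U$ has at most two nodes in each group, then the labelling extends to a $(t+1)$-safe labelling of $V$.

**Proof.** (i) For (T1), the letter of $o_i$ is $w_i$. If $i<m$, then $\varphi(\rho(o_i))=\varphi(o_{i+1})$, so $\rho(o_i)=o_{i+1}$ by injectivity.

For (T2), suppose that the premises hold and $\varphi(v)=(k,\omega,i)$. Then $v',u,u'$ are mapped to $(k,\omega,i+1)$, $(k,\omega a,i)$, $(k,\omega a,i+1)$. The four letters therefore form a quadruple in $R_a$. Also $\varphi(\rho(u))=\varphi(u')$, so $\rho(u)=u'$.

(ii) Map each node of $V\setminus U^+$ to an unused cell of depth 0 in its group. There are infinitely many such cells. Now consider the cells $\theta(\varphi(v))$, for $v\in V$ and the pointers $\theta$ of $v$. They have depth at most $t+1$. To each one that has no preimage, assign an unused node of its group.

There are enough nodes. In any one group, the final image contains at most one anchor cell, two images of nodes of $V$, two cells reached by $\rho$, and four cells reached by $\sigma_0$ or $\sigma_1$. This makes at most nine.

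Give each $v\in V\setminus U$ the letter of $\varphi(v)$ and the pointers $\varphi^{-1}(\theta(\varphi(v)))$. ◊

A *mixed point* has $x_0=0$, and on each module it is either a pure point or the midpoint of two specified pure points that differ in exactly one bit. In the second case that bit is *open*. Bits that are not open have definite values.

Let $F_t$ be the set of mixed points for which some thin set $U$ has the following properties:

- the nodes of $U$ own no open bit, and their labelling is $t$-safe;
- every other node owns at least $2q$ open bits.

**Lemma 4.** Before any cut is added, $\emptyset\ne F_0\subseteq F_1\subseteq\dots\subseteq F_D\subseteq P^<$.

**Proof.** For each pair of nodes in a group, open the first bit in half of their modules and the third bit in the other half. This gives a point of $F_0$ with $U=\emptyset$. The sets increase with $t$ by definition.

A mixed point has cost $5g$ and satisfies the bounds and the module rows. Consider a row (6) and a point of $F_D$. If some node of the test lies outside $U$, it owns at least two open bits, and each contributes a slack of at least $1/2$. Otherwise the labelling of $U$ passes the test, by Lemma 3. Some probe of the row then reads a wrong value and has slack at least 1. ◊

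**Lemma 5.** Let $t<D$, $x\in F_t$ and $W\subseteq N$. There is $\bar x\in F_{t+1}$ with $\bar x(W)\le\lfloor x(W)\rfloor$ and with the following property. For every $\pi\in\mathbb Z^N$, some $x'\in F_{t+1}$ satisfies

$$x'(W)=\bar x(W),\qquad \pi x'\le\lfloor\pi\bar x\rfloor.$$

**Proof.** In each module fix two minimizers $y,y'$ for $W$, as in Lemma 2. Call the bit in which they differ *free*. Let $U'$ be the set of nodes that own fewer than $3q$ free bits. Two nodes of the same group share $6q$ modules, so one of them owns at least $3q$ free bits. Hence $U'$ is thin.

Let $U$ be a thin set that witnesses $x\in F_t$. By Lemma 3, its labelling extends to a $(t+1)$-safe labelling of $U\cup U'$. Let $\lambda$ be the restriction of this extension to $U'$.

*First, we close all open bits.* Let $s\ge2q$ and fix a residue modulo $q$. There are integers $0\le s_1\le s/2\le s_2\le s$, both with that residue. Choose one of them at random so that the mean is $s/2$. Then choose a uniformly random binary vector of length $s$ with that many ones. Its sum has the prescribed residue, and each coordinate is 1 with probability $1/2$.

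Apply this to the open bits of each node of $U'\setminus U$, with the residue that gives the node its label under $\lambda$. Set all other open bits by fair coins. A module has at most one open bit, so these choices select a pure point in every module, and the resulting random vector has mean $x$. Some outcome $x^1$ therefore has $x^1(W)\le x(W)$. It is an integer vector and labels $U'$ by $\lambda$.

*Second, we move almost all modules to their minimizers.* In a group that does not meet $U'$, replace the point of every module by its $y$.

Now take a group with a node $u\in U'$. Replacing the point of one module by $y$ changes the label of $u$ by a residue that depends only on this module. Any $q$ residues have a nonempty subfamily with sum 0, because two of their $q+1$ partial sums coincide. While at least $q$ modules of the group are unreplaced, replace such a subfamily. At the end, the label of $u$ is unchanged and at most $q-1$ modules of the group are unreplaced.

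No replacement increases the sum over $W$. This sum is thus an integer not exceeding $\lfloor x(W)\rfloor$.

*Third, we open the free bits.* In each replaced module whose free bit is owned by a node outside $U'$, pass from $y$ to $(y+y')/2$. Call the result $\bar x$. This step changes neither the sum over $W$ nor any bit owned by a node of $U'$. Every node outside $U'$ now owns at least

$$3q-(q-1)=2q+1$$

open bits. So $\bar x\in F_{t+1}$, with witness $U'$.

Finally, let $\pi$ be an integer vector. If $\pi\bar x$ is an integer, take $x'=\bar x$. Otherwise $\pi\bar x$ is half an odd integer, and some module at a midpoint has $\pi y\ne\pi y'$. Move that module to the endpoint with the smaller value. This lowers $\pi\bar x$ by at least $1/2$ and keeps the sum over $W$. One node loses one open bit, so the new point $x'$ still lies in $F_{t+1}$. ◊

**Theorem 4.** For every integer $D$ with $0\le D\le\tau(w)$, the linear bound of $I(w)$ after any $D$ rounds of general cuts is still $5g$.

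**Proof.** Let $t<D$, and suppose that $F_{t+1}\subseteq P^<$ at the start of a round. We show that $F_t\subseteq P^<$ at its end.

Assume that some $x\in F_t$ violates a cut $x(W)\ge d$ of this round. The point $\bar x$ of Lemma 5 lies in $F_{t+1}$ and has $\bar x(W)\le d-1$. By (a), we have $\pi^k\bar x<\delta_k$ for some $k$. Lemma 5 then gives $x'\in F_{t+1}$ with $x'(W)\le d-1$ and $\pi^kx'\le\delta_k-1$. This contradicts (b).

By Lemma 4 and induction, the nonempty set $F_0$ survives $D$ rounds. Its points have cost $5g$. ◊

We can now state the main result. Call an instance *$K$-simple* if

- it has unit costs, $h_j=2$, $b_i\le K$ and at most $Kn$ rows;
- apart from one fixed column, each row lies within $K$ consecutive columns;
- it comes with an optimal cover, whose optimality can be proved by at most $K$ cuts with coefficients at most 2.

**Theorem 5.** There are constants $K$ and $\varepsilon>0$ such that the following hold.

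(i) For infinitely many $n$, there is a $K$-simple instance with $n$ columns for which elementary cuts prove optimality, while general cuts need more than $2^{\varepsilon n}$ rounds to raise the linear bound.

(ii) It is EXPTIME-hard to distinguish the $K$-simple instances for which elementary cuts prove optimality from those for which general cuts never raise the linear bound.

(iii) Deciding whether general cuts can prove the optimality of a given cover is EXPTIME-complete. The same problem is EXPTIME-hard for every family of general cuts that contains the elementary ones.

**Proof.** By the construction and Theorem 2, there is one $K$ such that all instances $I(w)$ arising from the two games of Lemma 1 are $K$-simple.

For (i), use the words of Lemma 1(i). Theorem 3 gives a proof by elementary cuts, and Theorem 4 shows that $2^{m-2}$ rounds leave the bound unchanged. Here $n=O(m)$.

For (ii), use the game of Lemma 1(ii). If $\tau(w)$ is finite, Theorem 3 applies. If it is infinite, Theorem 4 applies for every $D$.

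Part (iii) follows from (ii) and Theorem 1(ii). ◊

## 6. Example

Return to the module of section 1 and its pure point $y=[2\ 1\ 0\ 0\ 1\ 1\ 0\ 0]$, whose bits are $(0,0,0)$. For $W=\{3,4,7,8\}$, it ties with $[1\ 1\ 0\ 0\ 2\ 1\ 0\ 0]$, so the third bit is free. For $W=\{2,\dots,8\}$, it ties with $[2\ 1\ 0\ 0\ 0\ 0\ 1\ 1]$, so the second bit is free.

Reading all three bits of $y$, by the probes $(\{3\},0)$, $(\{7\},0)$ and $(B,2)$, gives

$$x_0+x_3+x_5+x_6+2x_7+x_8\ge3.$$

The short proof of Theorem 2 relies on inequalities of this kind.

To see an elementary cut, add to this single module the column 0 and the rows $x_0+x(A)\ge3$ and $x_0+x(B)\ge3$. With unit costs there is a cover of value $z_u=6$, and the linear bound is $5.5$. Take the zero dual solution, $Q_1=A$, $Q_2=B$ and $\delta_1=\delta_2=3$. Then (4) holds and (5) gives $x_0\ge1$, which raises the bound to 6.

## 7. Remarks

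Among the instances that general cuts can solve, the worst-case number of rounds is at most $n+1$ when $h_j=1$, and is $2^{\Theta(n)}$ when $h_j=2$. The lower bound applies to both inequalities of Pato & Paixão. It also applies to every relaxation of their hypotheses that yields covering inequalities satisfying (a) and (b). Theorem 2 shows that, on these instances, the cost comes entirely from keeping 0/1 coefficients.

Theorem 3 uses sums of disjoint rows and a free choice of dual solution. We therefore do not claim EXPTIME-hardness for Pato & Paixão's procedure CUT as they state it. Our results also concern pure cutting plane methods only, and do not limit algorithms that branch.

The constant $K$ is very large and $\varepsilon$ is very small. It would be interesting to find the least bound on the right-hand sides for which Theorem 5 holds. Another open question is whether exponentially many rounds can be needed for the matrices that arise in crew scheduling.
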